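\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Incentive Effects of Variance-based Pricing under Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charging users for the variance of their demand is meant to make them smooth it. We study what competition does to this incentive when buffer capacity has economies of scale. Providers post arbitrary nonlinear tariffs, and users have private, possibly multidimensional, costs of changing their demand. For identical providers with a subadditive buffer cost $g$, we show that a pure equilibrium exists for every user population if and only if $g(V)/V$ is nonincreasing in the pooled variance $V$. We then determine the worst-case welfare of these markets exactly. Where flat prices lead to a buffer cost of $g(V)$, the equilibrium cost of buffering and smoothing is at most $\int_0^V g(s)/s\,ds$, and there are populations for which every equilibrium comes arbitrarily close to this bound. Under square-root pooling, variance-based pricing can thus double these costs. Finally, we consider users whose smoothing costs are convex and scale with their size. In the limit where variance is spread over many orders of magnitude, competition under square-root pooling prices variance, on average, at no less than twice its marginal cost. For natural quadratic smoothing costs, this removes the entire gain over flat prices or turns it into a loss.
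\end{abstract}

\section{Introduction}
Providers of electricity, bandwidth and cloud computing hold spare capacity because demand fluctuates. Two features of this buffer matter for how it should be priced. First, users can influence it: a cloud customer can reschedule jobs, and a factory can install a battery. What such measures cost is known only to the user. Second, the buffer has economies of scale. Independent fluctuations partly cancel, so the buffer grows like the square root of the total variance \cite{eppen}. The second-moment admission rule for compute clusters of Dierks, Kash and Seuken \cite{dks} has exactly this form.

\paragraph{Variance-based Pricing}
Dierks, Kash and Seuken \cite{dks} proposed to let a user's bill depend on the variance of her demand. Dierks and Seuken \cite{ds} studied two competing providers who charge linearly for variance, and proved that welfare in any equilibrium is at least as high as under flat prices. In their model each user's variance is fixed and known, so prices only sort users between providers. Their main motivation, however, is that users will respond by smoothing their demand, and they leave this effect for future work. It raises two questions. Does a market with responsive users, private information and economies of scale have an equilibrium at all? If so, does competition give users the right incentives?

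\paragraph{Overview of our Approach}
We let providers post arbitrary tariffs. Apart from compactness and continuity, the general model places no restriction on user types. We obtain three main results.

\emph{Existence.} Suppose that providers share a base cost per user, and that each has a buffer cost whose average per unit of variance is nonincreasing. Then a pure equilibrium exists for every population. For identical providers with subadditive costs, the condition is also necessary (Theorem~\ref{thm:exist}).

\emph{Worst-case welfare.} For identical providers with such a buffer cost $g$, competition can replace the flat-price cost $g(V)$ by $\int_0^V g(s)/s\,ds$, and by no more (Theorem~\ref{thm:tight}). The welfare guarantee of \cite{ds} therefore survives for all populations exactly when $g$ is linear. Our upper bound holds against the social optimum and for general subadditive costs, as long as each provider has a rival with the same costs (Theorem~\ref{thm:upper}). It gives full efficiency under constant returns to scale, and a factor of $2$ under square-root pooling, even with correlated demand.

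\emph{Overpricing.} The loss is not an artifact of worst-case populations. Let providers be identical, let smoothing costs be convex and scale with user size, and let variance be spread over many orders of magnitude, as under Zipf's law. A substantial fixed fee would then let a rival pick off the small users, so the variance charge must finance the whole buffer. In the limit, users face at least the \emph{average} cost of variance, which under square-root pooling is twice the marginal cost (Theorem~\ref{thm:over}). For a common smoothing technology with concave revenue, we compute the limiting welfare of the best equilibrium (Theorem~\ref{thm:limit}). For two standard quadratic technologies, with parameters at which some variance remains, it is equal to and strictly below the welfare of flat prices, respectively.

Our equilibria are related to sustainable prices in contestable markets. With one product and linear prices, it is classical that decreasing average costs make a monopoly sustainable and that rising average costs can prevent this \cite{pw,bpw}. Part (b) of Theorem~\ref{thm:exist} is this classical obstruction. Under complete information, Mas-Colell \cite{mascolell} and Moulin \cite{moulin} find core allocations under increasing returns by comparison with a fictitious constant-returns technology. We borrow this idea. The new difficulty is that a provider can neither tailor prices to types nor turn users away, and we overcome it with a family of price floors (Lemma~\ref{lem:floor}). Nonlinear pricing under free entry has been studied in more structured models \cite{mandy,ss,weichenrieder}, as have stable outcomes with self-selecting consumers \cite{dh,dg} and multiproduct sustainability \cite{iehle}. Recent work on menu competition treats constant returns \cite{kp} or differentiated unit demand \cite{ho}. We know of no earlier existence theorem that combines economies of scale with unrestricted tariffs and unrestricted private types.

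The integral in our welfare bound is a continuous form of the potential of Hart and Mas-Colell \cite{hm}. It also governs the inefficiency of centrally designed cost-sharing mechanisms \cite{ms,rs}, and our worst-case population adapts the harmonic example from that literature. The link between Pareto distributions and linear pricing is familiar from monopoly screening (e.g., \cite{bhm}).

\section{Preliminaries}
As in \cite{ds}, the game has two stages. The providers first post tariffs simultaneously, and the users then respond.

\subsection{Formal Model}
There are $n\ge2$ providers and a unit mass of users. A user has a private type $\theta\in\Theta$ with distribution $F$. She chooses one provider and one \emph{demand plan} $x\in X$, and incurs the \emph{effort} $e(\theta,x)\ge0$. The spaces $\Theta$ and $X$ are compact metric spaces, and $e$ is continuous. Providers observe plans but not types. Each plan has a \emph{load} $z(x)\in\mathbb R^d$, which is continuous in $x$. Its first coordinate is the expected demand, normalized to $1$. Unless stated otherwise, $z(x)=(1,v(x))$, where $v(x)\ge0$ is the variance of the plan. We call $(\Theta,F,X,e,z)$ a \emph{population}.

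A \emph{clientele} is a Borel measure $\tau$ on $\Theta\times X$ whose $\Theta$-marginal is at most $F$. Its load is $z(\tau)=\int z\,d\tau$, and its variance is $V(\tau)=\int v\,d\tau$. The set of clienteles is convex and weakly compact. An \emph{allocation} $\sigma=(\sigma_1,\dots,\sigma_n)$ consists of clienteles whose $\Theta$-marginals sum to $F$.

Provider $i$ has a continuous cost function $C_i\ge0$ on loads, with $C_i(0)=0$. He has a \emph{twin} if another provider has the same cost function. Our leading case is
\begin{equation}\label{eq:pool}
C_i(m,V)=am+g_i(V),
\end{equation}
with a \emph{base cost} $a\geq 0$ and a continuous, nondecreasing \emph{buffer cost} $g_i$. We say that $g_i$ has \emph{economies of scale} if $g_i(V)/V$ is nonincreasing on $(0,\infty)$. This implies subadditivity, and it holds for every concave $g_i$. \emph{Square-root pooling} is the case $g_i(V)=b\sqrt V$ with $b>0$.

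A \emph{tariff} is any continuous function $T:X\to\mathbb R$. Under $T$, the total cost to type $\theta$ is
\[
D_T(\theta)=\min_{x\in X}\{e(\theta,x)+T(x)\}.
\]
Given tariffs $T_1,\dots,T_n$, let $D=\min_iD_{T_i}$. An allocation is \emph{utility maximizing} if $e+T_i=D$ holds $\sigma_i$-almost everywhere for each $i$. Optimal choices can always be selected measurably. Provider $i$'s profit is $\pi_i=\int T_i\,d\sigma_i-C_i(z(\sigma_i))$. Welfare is the negative of the \emph{social cost}
\begin{equation}\label{eq:sc}
\SC(\sigma)=\sum_i\Big(\int e\,d\sigma_i+C_i(z(\sigma_i))\Big).
\end{equation}
We write $\OPT$ for its minimum over all allocations. If $\sigma$ is utility maximizing and all profits are zero, then $\SC(\sigma)=\int D\,dF$.

\subsection{Equilibrium Concept}
\begin{definition}
A tuple $(T_1,\dots,T_n,\sigma)$ is an \emph{equilibrium} if $\sigma$ is utility maximizing and no provider $i$ earns more with some tariff $T_i'$ and some allocation that is utility maximizing for $(T_i',T_{-i})$.
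\end{definition}
As in \cite{ds}, a deviation counts as profitable if it is profitable for some way of breaking the users' ties. Unlike \cite{ds}, we allow every way of breaking them.

\begin{lemma}\label{lem:zero}
Equilibrium profits are nonnegative. A provider who has a subadditive cost function and a twin earns zero.
\end{lemma}
\begin{proof}
A high enough tariff attracts no one and earns zero. If $i$ and $j$ are twins, then $j$ can post $\min\{T_i,T_j\}$ and serve $\sigma_i+\sigma_j$ at unchanged prices. By subadditivity, $\pi_j\ge\pi_i+\pi_j$, so $\pi_i=0$.
\end{proof}

\section{Equilibrium Analysis}
Marginal cost pricing makes a loss under economies of scale. Some users must therefore pay a markup, and a rival can design a tariff that targets them. Our first result says that the markups can always be arranged so that no such tariff is profitable. We say that the linear tariff $a+cv$, with $c\ge0$, \emph{covers costs} if some provider, serving all users at this tariff, earns a nonnegative profit for some optimal choice of plans.

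\begin{theorem}\label{thm:exist}
Let costs have the form \eqref{eq:pool}.
\begin{enumerate}
\item[(a)] If every $g_i$ has economies of scale, then every population has an equilibrium in which all profits are zero and one provider serves all users. In it, every user is at least as well off as under any linear tariff that covers costs.
\item[(b)] If all $g_i$ equal a subadditive function $g$ without economies of scale, then some population has no equilibrium.
\end{enumerate}
\end{theorem}

We prepare the proof of (a). Subtracting $a$ from all tariffs, we may assume $a=0$. The function $g=\min_ig_i$ has economies of scale.

An \emph{outcome} is a tariff $T$ together with a clientele $\sigma$ with marginal $F$ such that $e+T=D_T$ holds $\sigma$-a.e. It is \emph{viable} if $\int T\,d\sigma\ge g(V(\sigma))$. A \emph{raid} on a function $W:\Theta\to\mathbb R$ is a tariff $T'$ together with a clientele $\tau$ such that
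\[
e+T'=D_{T'}\le W\quad\tau\text{-a.e.},\qquad\text{and}\qquad\int T'\,d\tau>g(V(\tau)).
\]
A raider may thus turn away users who would like to join him. Subtracting a small constant from $T'$ shows the following.
\begin{quote}
$(*)$ If there is a raid on $W$, then for some $\epsilon>0$ there is a raid on every $W'\ge W-\epsilon$.
\end{quote}
Write $D_c$ for $D_T$ with $T=cv$. Let $\mathcal C$ be the set of $c\ge0$ for which some viable outcome $(T,\sigma)$ has $D_T\le D_c$. The key step converts a raid on part of the market into a viable outcome for all of it.

\begin{lemma}\label{lem:floor}
If there is a raid on $D_c$ with $c\geq 0$, then $c>0$ and $c\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $(T',\tau)$ be the raid, with revenue $R'=\int T'd\tau$ and variance $V'=V(\tau)$. We have $e+T'\le D_c\le e+cv$ $\tau$-a.e., so $cV'\ge R'>g(V')\ge0$. Hence $V'>0$, and $p=g(V')/V'$ satisfies $0\le p<c$. For $\lambda\in[0,p]$, we impose a cap and a floor on the raider's tariff:
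\[
T_\lambda=\min\{cv,\ \max\{T',\lambda v\}\}.
\]
Then $\lambda v\le T_\lambda\le cv$ and $T_\lambda\ge\min\{cv,T'\}$. It follows that
\begin{equation}\label{eq:sandwich}
\min\{D_c,D_{T'}\}\le D_{T_\lambda}\le D_c.
\end{equation}
Let $\Gamma(\lambda)$ be the set of $\sigma$ such that $(T_\lambda,\sigma)$ is an outcome and
\begin{equation}\label{eq:margin}
\int T_\lambda\,d\sigma\ \ge\ R'+\lambda\,(V(\sigma)-V').
\end{equation}

We first show that $\Gamma(\lambda)$ is nonempty. For $\tau$-almost every $(\theta,x)$ with $T'(x)\ge\lambda v(x)$, we have $T_\lambda(x)=T'(x)$. The plan $x$ then costs the user $D_{T'}(\theta)=\min\{D_c,D_{T'}\}(\theta)$, so it is optimal under $T_\lambda$ by \eqref{eq:sandwich}. Let these users keep their plans, and give all others any optimal plan. Since $T_\lambda\ge\lambda v$ everywhere,
\[
\int(T_\lambda-\lambda v)\,d\sigma\ge\int(T'-\lambda v)^+d\tau\ge R'-\lambda V',
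\]
which is \eqref{eq:margin}.

Optimality of plans can be written as $\int(e+T_\lambda-D_{T_\lambda})\,d\sigma=0$. This condition and \eqref{eq:margin} are affine in $\sigma$ and closed in $(\lambda,\sigma)$. So $\Gamma$ has convex values and a compact graph. The sets
\[
\Lambda^-=\{\lambda:V(\sigma)\le V'\text{ for some }\sigma\in\Gamma(\lambda)\},\qquad
\Lambda^+=\{\lambda:V(\sigma)\ge V'\text{ for some }\sigma\in\Gamma(\lambda)\}
\]
are therefore closed, and they cover $[0,p]$. There are three cases.
\begin{itemize}
\item If $0\in\Lambda^-$, the corresponding outcome has revenue at least $R'>g(V')\ge g(V(\sigma))$.
\item If $p\in\Lambda^+$, the corresponding outcome has revenue at least $R'+p(V(\sigma)-V')>pV(\sigma)$. By economies of scale, $pV(\sigma)\ge g(V(\sigma))$.
\item Otherwise, $0\in\Lambda^+$ and $p\in\Lambda^-$. As $[0,p]$ is connected, the two sets share a point $\lambda$. By convexity, some $\sigma\in\Gamma(\lambda)$ has $V(\sigma)=V'$, and its revenue is at least $R'>g(V(\sigma))$.
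\end{itemize}
In each case we have a viable outcome, and \eqref{eq:sandwich} gives $c\in\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For (a), we first find a viable outcome $(T,\sigma)$ such that there is no raid on $D_T$.

Suppose that $\mathcal C$ is nonempty, and let $c^*=\inf\mathcal C$. There is no raid on $D_{c^*}$. For $c^*=0$, this is part of Lemma~\ref{lem:floor}. For $c^*>0$, a raid would by $(*)$ yield a raid on $D_c$ for some $c<c^*$, and Lemma~\ref{lem:floor} would give $c\in\mathcal C$.

To see that $c^*\in\mathcal C$, take viable outcomes $(T_k,\sigma_k)$ with $D_{T_k}\le D_{c_k}$ and $c_k\to c^*$. Replace $T_k$ by
\[
\hat T_k(x)=\max_\theta\{D_{T_k}(\theta)-e(\theta,x)\}.
\]
Since $\hat T_k\le T_k$ and $e+\hat T_k\ge D_{T_k}$, this changes neither $D_{T_k}$ nor, $\sigma_k$-a.e., the prices paid. The $\hat T_k$ inherit the modulus of continuity of $e$, and they are bounded above by $\sup_k\max D_{c_k}$. They are also uniformly bounded below, because their oscillation is at most $\max e$ and their revenue is nonnegative. Along a subsequence, $\hat T_k\to T$ uniformly and $\sigma_k\to\sigma$ weakly. The limit is a viable outcome with $D_T\le D_{c^*}$, so there is no raid on $D_T$.

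Now suppose that $\mathcal C$ is empty. Then $X_0=\{x:v(x)=0\}$ is nonempty, since otherwise $v$ is bounded away from zero and $cv$ covers costs for large $c$. As $c\to\infty$, the functions $D_c$ increase to $D_\infty(\theta)=\min_{x\in X_0}e(\theta,x)$, uniformly by Dini's theorem. By $(*)$ and Lemma~\ref{lem:floor}, there is no raid on $D_\infty$. Let $T(x)=\max_\theta\{D_\infty(\theta)-e(\theta,x)\}$. Then $e+T\ge D_\infty$ everywhere and $T\le0$ on $X_0$. Hence $D_T=D_\infty$, and each user's best plan in $X_0$ is optimal and has price zero. These choices form a viable outcome.

In both cases, $(T,\sigma)$ is not itself a raid on $D_T$, so $\int T\,d\sigma=g(V(\sigma))$. Let all providers post $T$, and give $\sigma$ to a provider $i$ with $g_i(V(\sigma))=g(V(\sigma))$. All profits are zero. After any unilateral deviation, $T$ is still on offer, so a profitable deviation would be a raid on $D_T$. This is therefore an equilibrium. Finally, if $cv$ covers costs, then $c\in\mathcal C$ and $D_T\le D_{c^*}\le D_c$.

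For (b), choose $0<V_1<V_2$ with $g(V_1)/V_1<g(V_2)/V_2$. Let there be one type and one plan, with variance $V_2$. In an equilibrium, all users pay the same price $P$. By Lemma~\ref{lem:zero} and subadditivity, profits are zero and $P\ge a+g(V_2)$. Choose a provider with a rival who posts $P$. He can post $P$ as well and serve a mass $V_1/V_2$ of users. This earns at least $g(V_2)V_1/V_2-g(V_1)>0$, a contradiction.
\end{proof}

Since $X$ is arbitrary, the theorem also covers some markets that are split between different technologies.

\begin{corollary}
An equilibrium exists for every population if at least one provider is as in Theorem~\ref{thm:exist}(a) and all others are either of that kind or have linear costs $a_km+b_kV$.
\end{corollary}
\begin{proof}
Subtract $a$ from all prices and unit costs, and let $\ell=\min_k(a_k-a+b_kv)$. Add to $X$ a second copy of itself, with variance zero and effort $e+\ell$. (Adding a constant to all efforts keeps them nonnegative.) Take the outcome $(T,\sigma)$ constructed above for this population. We have $D_T\le D_{c^*}$ or $D_T=D_\infty$. Hence $D_T\le D_\ell$, and users on the copy pay at most zero. Almost all of them pay exactly zero, since turning away those who pay less would be a raid.

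Let every provider post $\min\{T|_X,\ell\}$. Send each user on the copy to the cheapest linear provider for her plan, and all other users to the pooling provider who serves them most cheaply. Almost every user's total cost is unchanged, and all profits are zero. A deviating linear provider cannot charge more than $\ell$, and a profitable deviation by a pooling provider would be a raid.
\end{proof}

\section{Welfare Analysis}
We now allow general loads and general cost functions. Define
\[
\Phi_i(y)=\int_0^1\frac{C_i(\lambda y)}{\lambda}\,d\lambda\in[0,\infty].
\]
For the cost $am+g(V)$, this equals $am+G(V)$, where $G(V)=\int_0^Vg(s)/s\,ds$.

\subsection{An Upper Bound}
A provider who earns nothing limits what any group of users can be made to bear.

\begin{lemma}\label{lem:group}
If provider $j$ earns zero in an equilibrium, then $\int(D-e)\,d\tau\le\Phi_j(z(\tau))$ for every clientele $\tau$.
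\end{lemma}
\begin{proof}
Let $D'=\min_{i\ne j}D_{T_i}\ge D$. On the set of loads of clienteles, define
\[
B(w)=\max\Big\{\int(D'-e)\,d\tau':z(\tau')=w\Big\}.
\]
This function is concave and upper semicontinuous. Let $y=z(\tau)$ and $\beta(\lambda)=B(\lambda y)$ for $\lambda\in[0,1]$. It suffices to show that $\beta(1)\le\Phi_j(y)$. A clientele with load $\lambda y$ has mass at most $\lambda$, so $\beta(\lambda)\to0$ as $\lambda\to0$.

Fix $0<\lambda<\lambda'\le1$. For $N\in\mathbb N$, let $\tau_N$ maximize
\[
\int(D'-e)\,d\tau'-\frac N2\,\|z(\tau')-\lambda y\|^2
\]
over all clienteles $\tau'$. Put $y_N=z(\tau_N)$ and $q_N=N(y_N-\lambda y)$. The integral is bounded, so $y_N\to\lambda y$. By the first-order condition, $\tau_N$ maximizes $\int(D'-e-q_N\cdot z)\,d\tau'$. This has two consequences.

First, if $j$ posts the linear tariff $q_N\cdot z$, then the users in $\tau_N$ choose optimally, and almost all other users weakly prefer a rival. This deviation is not profitable, so $q_N\cdot y_N\le C_j(y_N)$.

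Second, $B(\lambda'y)\le B(y_N)+q_N\cdot(\lambda'y-y_N)$. Here
\[
q_N\cdot(\lambda'y-y_N)=\frac{\lambda'}\lambda\,q_N\cdot(\lambda y-y_N)+\Big(\frac{\lambda'}\lambda-1\Big)q_N\cdot y_N\le\Big(\frac{\lambda'}\lambda-1\Big)C_j(y_N),
\]
because $q_N\cdot(\lambda y-y_N)\le0$. Letting $N\to\infty$ gives $\beta(\lambda')-\beta(\lambda)\le(\lambda'-\lambda)\,C_j(\lambda y)/\lambda$. The concave function $\beta$ thus has derivative at most $C_j(\lambda y)/\lambda$ almost everywhere, and integration completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider an equilibrium $(T_1,\dots,T_n,\sigma)$ with zero profits. (Every equilibrium is of this kind if costs are subadditive and every provider has a twin.) Then, for every allocation $\sigma^*$,
\[
\SC(\sigma)\le\sum_i\Big(\int e\,d\sigma^*_i+\Phi_i(z(\sigma^*_i))\Big).
\]
In particular, if $0<\gamma\le1$ and $C_i(\lambda y)\le\lambda^\gamma C_i(y)$ for all $i$, $y$ and $\lambda\in[0,1]$, then $\SC(\sigma)\le\OPT/\gamma$.
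\end{theorem}
\begin{proof}
We have $\SC(\sigma)=\int D\,dF=\sum_i\int D\,d\sigma_i^*$. Apply Lemma~\ref{lem:group} to each term. Under the additional assumption, $\Phi_i\le C_i/\gamma$.
\end{proof}

For example, let a plan consist of an idiosyncratic variance and a vector of exposures to common shocks, with totals $V$ and $L$. The cost $a_im+b_i\sqrt{V+\|L\|^2}$ is subadditive and satisfies the condition with $\gamma=1/2$. With twins, equilibria thus cost at most $2\,\OPT$ for any such correlation structure.

When the cost per user depends only on the \emph{average} variance, as in \cite{ds}, returns to scale are constant and nothing is lost.

\begin{corollary}
Let $C_i(m,V)=m\,\bar c_i(V/m)$, with $\bar c_i$ convex and continuously differentiable on $[0,\max v]$. If every provider has a twin, then every equilibrium is socially optimal, and there is an equilibrium in linear tariffs.
\end{corollary}
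\begin{proof}
We have $C_i(y)=\max_{q\in Q_i}q\cdot y$, where the compact set $Q_i$ is the convex hull of the (intercept, slope) pairs of the tangents to $\bar c_i$. So $C_i$ is subadditive, and Theorem~\ref{thm:upper} applies with $\gamma=1$.

For existence, keep one provider for each cost function. By the minimax theorem, $\sum_i\int(e+q_i\cdot z)\,d\sigma_i$ has a saddle point, minimizing over allocations and maximizing over $q_i\in Q_i$. At this point, $\sigma$ is utility maximizing for the tariffs $q_i\cdot z$, and profits are zero. Let the twins copy these tariffs. A deviator $i$ with load $y$ then collects at most $q_i\cdot y\le C_i(y)$.
\end{proof}

Some assumption like twins is needed, because market power leads to screening. Let $C_1=0$ and $C_2=V$, and let the plans have variance $0$ or $1$. The second plan takes no effort. The first takes effort $1/4$ for half of the users and effort $1$ for the rest. It is an equilibrium for both providers to post $T=v$, with provider 1 serving everyone and only the first half smoothing. Its social cost is $1/8$, while $\OPT=0$.

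\subsection{The Comparison with Flat Prices}
Suppose that each user has a \emph{natural plan} that takes no effort, and that these plans have total variance $V_0$. Flat prices give no one a reason to leave this plan. With identical providers of cost $am+g(V)$, Bertrand competition in flat prices then has social cost $a+g(V_0)$ (cf.\ \cite{ds}). The next theorem determines how much worse variance-based pricing can be, for each cost function separately.

\begin{theorem}\label{thm:tight}
Let all providers have cost $am+g(V)$, where $g$ has economies of scale and $g(V_0)>0$. For every population with natural variance $V_0$, every equilibrium has $\SC\le a+G(V_0)$. For every $A<G(V_0)$, there is such a population for which every equilibrium has $\SC>a+A$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}, with $\sigma^*$ giving all users to one provider on their natural plans.

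For the lower bound, let $\theta$ be uniform on $[0,1]$. There are two plans: the natural plan, with variance $V_0$, and a steady plan, with variance $0$ and effort
\[
w(\theta)=(1-\epsilon)\min\{1/\epsilon,\ g(\theta V_0)/\theta\}.
\]
Extended to $\theta=0$ by its limit, $w$ is continuous and nonincreasing. Consider any equilibrium. Applying Lemma~\ref{lem:group} to clienteles on the steady plan gives $D\le a+w$ almost everywhere, and hence everywhere by continuity. Users on the steady plan therefore pay at most $a$.

Suppose that a mass $s>0$ of users chooses the natural plan. They all pay the same price $P$, and $D(\theta)=P$ for each of them. The essential supremum of their types is at least $s$, so $P\le a+w(s)$. Total revenue is then at most
\[
a+s\,w(s)\le a+(1-\epsilon)\,g(sV_0)<a+g(sV_0).
\]
By subadditivity, this is less than total cost, which contradicts Lemma~\ref{lem:zero}. So all users choose the steady plan, and $\SC=a+\int_0^1w(\theta)\,d\theta$. As $\epsilon\to0$, this tends to $a+G(V_0)$.
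\end{proof}

Economies of scale imply $G(V_0)\ge g(V_0)$, with equality only if $g$ is linear on $[0,V_0]$. Any departure from linearity thus lets variance-based pricing lower welfare in \emph{all} equilibria of some market, and these equilibria exist by Theorem~\ref{thm:exist}. For $g(V)=bV^\gamma$ we have $G=g/\gamma$. Taking $a=0$ shows that the factor $1/\gamma$ in Theorem~\ref{thm:upper} is exact, even for the best equilibrium.

\section{Welfare Analysis with Dispersed Users}
We now show that overpricing also arises with ordinary convex smoothing costs. Throughout this section, all providers have the same buffer cost $g$ with economies of scale, $g(1)>0$ and $G(1)<\infty$. We normalize $a=0$.

A type is a pair $\theta=(t,\kappa)$. The natural variance $t\in[0,t_{\max}]$ has mean $1$, and $\kappa$ indexes a smoothing technology. A plan is a variance $v\in[0,t_{\max}]$, and
\[
e((t,\kappa),v)=t\,\varphi_\kappa(v/t),
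\]
with $e=0$ for $t=0$. The functions $\varphi_\kappa:[0,\infty)\to[0,M]$ are convex, differentiable on $(0,\infty)$, zero on $[1,\infty)$, and jointly continuous in $\kappa$ and their argument. Let $\psi_\kappa(r)=-r\varphi'_\kappa(r)$, with $\psi_\kappa(0)=0$. Then $t\,\psi_\kappa(v/t)$ is the user's variance times her marginal cost of smoothing. Under a smooth tariff and at an interior choice, this marginal cost equals the marginal price that she faces.

To measure dispersion, let $\mu=t\,dF$ be the distribution of types weighted by variance. Let $\nu$ be the distribution of $(Ut,\kappa)$, where $(t,\kappa)\sim\mu$ and $U$ is an independent uniform variable on $[0,1]$. Put
\[
\Delta=\sup_S|\mu(S)-\nu(S)|.
\]
This number is small when variance is spread smoothly over many orders of magnitude. For example, let $t$ be independent of $\kappa$ and proportional to $\min\{H,1/U\}$ for some $H>1$, which is a truncated Zipf law. In these units, $\mu$ and $\nu$ have the same density on $(1,H)$. The remaining mass $1/(1+\ln H)$ lies at $H$ under $\mu$ and below $1$ under $\nu$. Hence $\Delta=1/(1+\ln H)$.

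\begin{theorem}\label{thm:over}
Consider any equilibrium, and let $\bar\sigma=\sum_i\sigma_i$ and $V=V(\bar\sigma)$. Then
\[
\int t\,\psi_\kappa(v/t)\,d\bar\sigma\ \ge\ g(V)-\eta,\qquad\text{where }\eta=M\Delta+3G(\Delta).
\]
\end{theorem}
Under square-root pooling with $V>0$, the variance-weighted average of the users' marginal smoothing costs is thus at least $2g'(V)-\eta/V$. Efficiency would call for $g'(V)$.

\begin{proof}
For $t>0$ we have $\partial e/\partial t=(\varphi_\kappa+\psi_\kappa)(v/t)$, which lies in $[0,M]$ by convexity. So $D$ is nondecreasing and $M$-Lipschitz in $t$. Its value $D_{\min}$ at $t=0$ is the lowest posted price, and does not depend on $\kappa$.

Define $h:\Theta\to[0,M]$ as $\partial D/\partial t$ wherever $0<t<t_{\max}$ and this derivative exists. Elsewhere, let $h$ be the conditional $\bar\sigma$-mean of $(\varphi_\kappa+\psi_\kappa)(v/t)$ given the type, or $0$ if $t=0$. Where the derivative exists, it equals $(\varphi_\kappa+\psi_\kappa)(v/t)$ at every optimal plan $v$. Indeed, $e+T_i(v)-D$ is nonnegative as a function of the type and vanishes at the type in question. Therefore
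\[
\int h\,d\mu=\int e\,d\bar\sigma+\int t\,\psi_\kappa(v/t)\,d\bar\sigma.
\]
Profits are zero by Lemma~\ref{lem:zero}. Using subadditivity and $D(t,\kappa)=D_{\min}+t\int_0^1h(ut,\kappa)\,du$, we get
\[
\int e\,d\bar\sigma+g(V)\le\SC=\int D\,dF=D_{\min}+\int h\,d\nu\le D_{\min}+\int h\,d\mu+M\Delta.
\]

It remains to show that $D_{\min}\le3G(\Delta)$. Let $u$ satisfy $F(t<u)\le1/3\le F(t\le u)$. Then $\mu(t<u)\le u/3$, while $\nu(t<u)=\int\min\{t,u\}\,dF\ge2u/3$. Hence $u/3\le\Delta$. Take a clientele of mass $1/3$ consisting of users with $t\le u$ on their natural plans. It exerts no effort and has variance at most $\Delta$. Lemma~\ref{lem:group} gives $D_{\min}/3\le G(\Delta)$.
\end{proof}

For the rest of this section, all users share one technology $\varphi$. The function $\psi$ is continuous, since $\psi(r)\le\varphi(0)-\varphi(r)$. It is the revenue of a linear tariff that makes users keep a fraction $r$ of their variance. Let
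\[
\hat r=\max\{r\in[0,1]:\psi(r)\ge g(r)\},\qquad\hat S=\varphi(\hat r)+g(\hat r).
\]
Since $\psi(1)=0<g(1)$, we have $\hat r<1$ and $\psi(\hat r)=g(\hat r)$. So $\hat S$ is the social cost of linear average-cost pricing. In the limit, no equilibrium does better, however complex its tariffs.

\begin{theorem}\label{thm:limit}
Suppose that $\psi$ is concave on $[0,1]$ and $\hat r>0$. Then some equilibrium has $\SC\le\hat S$. Moreover, for every $\epsilon>0$ there is a $\delta>0$, depending only on $\epsilon$, $\varphi$ and $g$, such that every equilibrium has $\SC\ge\hat S-\epsilon$ whenever $\Delta\le\delta$.
\end{theorem}
\begin{proof}
Let $\hat c=-\varphi'(\hat r)=g(\hat r)/\hat r$. Under the tariff $\hat cv$, the plan $v=\hat rt$ is optimal and costs are covered. Theorem~\ref{thm:exist}(a) gives an equilibrium with $\SC\le\int D_{\hat c}\,dF=\hat S$.

Now take any equilibrium. Let $\bar r$ be the mean of $\min\{v/t,1\}$ under the probability measure $t\,d\bar\sigma$, so that $\bar r\le V$. Both $\varphi$ and $\psi$ vanish on $[1,\infty)$. Jensen's inequality and subadditivity give
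\begin{equation}\label{eq:jensen}
\int e\,d\bar\sigma\ge\varphi(\bar r),\qquad\SC\ge\varphi(\bar r)+g(\bar r).
\end{equation}
Jensen's inequality and Theorem~\ref{thm:over} give $g(\bar r)\le\psi(\bar r)+\eta$. As $\Delta\to0$ we have $\eta\to0$, and $g>\psi$ on $(\hat r,1]$. By compactness, $\limsup\bar r\le\hat r$, uniformly over populations and equilibria. For $r\le\hat r$, convexity gives $\varphi(r)\ge\varphi(\hat r)+\hat c(\hat r-r)$, and economies of scale give $g(r)\ge\hat cr$. So $\varphi+g\ge\hat S$ on $[0,\hat r]$. The claim follows from \eqref{eq:jensen} and the continuity of $\varphi+g$.
\end{proof}

The inequalities \eqref{eq:jensen} hold for every allocation, so $\OPT=\min_{r\in[0,1]}(\varphi+g)(r)$. We can now compare the three regimes.

\begin{corollary}\label{cor:sqrt}
Let $g(V)=b\sqrt V$, so that flat prices have social cost $b$.
\begin{enumerate}
\item[(a)] Let the effort for $v\le t$ be $k(\sqrt t-\sqrt v)^2$, with $k>b$. Then $\OPT=b-b^2/(4k)$, but the lowest social cost of any equilibrium tends to $b$ as $\Delta\to0$.
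\item[(b)] Let the marginal smoothing cost $-\varphi'$ be concave (for example, linear) on $(0,1]$, and let $\hat r>0$. Then
\[
\hat S\ge b+b\,\frac{(1-\sqrt{\hat r})^2}{2\sqrt{\hat r}}.
\]
For small $\Delta$, every equilibrium is therefore strictly worse than flat prices.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), $\varphi(r)=k(1-\sqrt r)^2$ on $[0,1]$, and $\psi(r)=k(\sqrt r-r)$ is concave. We get $\sqrt{\hat r}=1-b/k$ and $\hat S=b^2/k+b(1-b/k)=b$. The optimum is attained at $\sqrt r=1-b/(2k)$.

In (b), $\psi$ is the product of $r$ and a nonnegative, nonincreasing, concave function, so it is concave. Also, $-\varphi'$ lies above its chord on $[\hat r,1]$, where it falls from $b/\sqrt{\hat r}$ to $0$. Thus $\varphi(\hat r)\ge b(1-\hat r)/(2\sqrt{\hat r})$, and adding $b\sqrt{\hat r}$ gives the bound. Both parts now follow from Theorem~\ref{thm:limit}.
\end{proof}

Since the price of variance is too high by a factor of two, there is a simple remedy.

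\begin{corollary}\label{cor:subsidy}
Let $g(V)=b\sqrt V$, and let $\psi$ be concave on $[0,1]$. Suppose that the largest $r^\circ\in[0,1]$ with $\psi(r^\circ)\ge g(r^\circ)/2$ is positive and minimizes $\varphi+g$ on $[0,1]$, as in Corollary~\ref{cor:sqrt}(a). If half of all buffer costs are reimbursed from lump-sum taxes, then there are equilibria whose social cost, including the reimbursement, tends to $\OPT$ as $\Delta\to0$.
\end{corollary}
\begin{proof}
Apply the proof of Theorem~\ref{thm:limit} to the buffer cost $g/2$. It gives an equilibrium with one active provider whose total effort $E$ and variance $V$ satisfy $E+g(V)/2\le\varphi(r^\circ)+g(r^\circ)/2$. It also gives $\limsup\bar r\le r^\circ$, so $\liminf E\ge\varphi(r^\circ)$ by \eqref{eq:jensen}. The true social cost is $E+g(V)=2(E+g(V)/2)-E$. Its upper limit is thus at most $\varphi(r^\circ)+g(r^\circ)=\OPT$.
\end{proof}

\section{Numerical Example}
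Let $g(V)=\sqrt V$. Table~\ref{tab} compares flat prices, the social optimum and linear average-cost pricing for two smoothing technologies. By Theorem~\ref{thm:limit}, the last of these gives the limiting social cost of the best equilibrium.

\begin{table}[h]
\centering
\begin{tabular}{llcccc}
\toprule
$\varphi(r)$ on $[0,1]$ & Regime & Variance & Effort & Buffer & Social cost\\
\midrule
either & Flat prices & 1 & 0 & 1 & 1\\
\midrule
$2(1-\sqrt r)^2$ & Optimum & 0.563 & 0.125 & 0.750 & 0.875\\
 & Average-cost pricing & 0.250 & 0.500 & 0.500 & 1\\
\midrule
$1.35(1-r)^2$ & Optimum & 0.792 & 0.058 & 0.890 & 0.948\\
 & Average-cost pricing & 0.444 & 0.417 & 0.667 & 1.083\\
\bottomrule
\end{tabular}
\caption{Costs under square-root pooling with $b=1$.}
\label{tab}
\end{table}

With the first technology, average-cost pricing halves the buffer, which looks like a clear success in a provider's data. The users, however, spend the entire saving on smoothing. With the second technology, the price of variance is $1.5$ while its marginal cost is $0.75$. The buffer shrinks by a third, yet social cost rises by $8.3\%$, where it could have fallen by $5.2\%$. Corollary~\ref{cor:subsidy} applies to both technologies. These figures describe the limit $\Delta\to0$. For Zipf's law, $\Delta$ falls only logarithmically in the range of user sizes, so the best equilibrium of a given market may do better.

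\section{Conclusion}
We have analyzed variance-based pricing when users respond to it. With a common base cost, nonincreasing average buffer costs guarantee a pure equilibrium, whatever the users' private information. However, the same economies of scale distort incentives, because competition limits how much of the buffer can be financed through fixed fees. For identical providers we have determined the worst case exactly, and we have shown that for dispersed users the distortion can consume the whole benefit of smoothing. A reduction in buffer capacity is therefore not, by itself, evidence that variance-based pricing has raised welfare.

Our results concern pure equilibria. The existence theorem does not cover correlated demand, or several pooling providers with different base costs. In those markets, Theorem~\ref{thm:upper} bounds the cost of any zero-profit equilibrium, but does not show that there is one. Mixed equilibria of such markets are a natural subject for future work.

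\begin{thebibliography}{99}
\small
\bibitem{bpw} W.~Baumol, J.~Panzar and R.~Willig. \emph{Contestable Markets and the Theory of Industry Structure}. Harcourt Brace Jovanovich, 1982.
\bibitem{bhm} D.~Bergemann, T.~Heumann and S.~Morris. The optimality of constant mark-up pricing. arXiv:2301.13827, 2023.
\bibitem{dg} G.~Demange and R.~Guesnerie. On coalitional stability of anonymous interim mechanisms. \emph{Economic Theory}, 18, 2001.
\bibitem{dh} G.~Demange and D.~Henriet. Sustainable oligopolies. \emph{Journal of Economic Theory}, 54, 1991.
\bibitem{dks} L.~Dierks, I.~Kash and S.~Seuken. On the cluster admission problem for cloud computing. arXiv:1804.07571.
\bibitem{ds} L.~Dierks and S.~Seuken. The competitive effects of variance-based pricing. In \emph{IJCAI}, 2020. arXiv:2001.11769.
\bibitem{eppen} G.~Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. \emph{Management Science}, 25, 1979.
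\bibitem{hm} S.~Hart and A.~Mas-Colell. Potential, value, and consistency. \emph{Econometrica}, 57, 1989.
\bibitem{ho} Y.-T.~Ho. Screening under competition. arXiv:2606.22720, 2026.
\bibitem{iehle} V.~Iehl\'e. Sustainability in a multiproduct and multiple agent contestable market. MPRA Paper 13013, 2008.
\bibitem{kp} F.~Kojima and B.~Pakzad-Hurson. Bertrand menu competition. arXiv:2504.16842, 2025.
\bibitem{mandy} D.~Mandy. Nonuniform Bertrand competition. \emph{Econometrica}, 60, 1992.
\bibitem{mascolell} A.~Mas-Colell. Remarks on the game-theoretic analysis of a simple distribution of surplus problem. \emph{International Journal of Game Theory}, 9, 1980.
\bibitem{moulin} H.~Moulin. A core selection for regulating a single-output monopoly. \emph{RAND Journal of Economics}, 18, 1987.
\bibitem{ms} H.~Moulin and S.~Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. \emph{Economic Theory}, 18, 2001.
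\bibitem{pw} J.~Panzar and R.~Willig. Free entry and the sustainability of natural monopoly. \emph{Bell Journal of Economics}, 8, 1977.
\bibitem{rs} T.~Roughgarden and M.~Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. \emph{Journal of the ACM}, 56, 2009.
\bibitem{ss} W.~Sharkey and D.~Sibley. A Bertrand model of pricing and entry. \emph{Economics Letters}, 41, 1993.
\bibitem{weichenrieder} A.~Weichenrieder. How efficient is a contestable natural monopoly? CESifo Working Paper 186, 1999.
\end{thebibliography}

\end{document}
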